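# Completing the Square to Correct the Optimality Theorem for Crowd-Powered Fact Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

The Curb algorithm of Kim, Tabibian, Oh, Schölkopf and Gomez-Rodriguez sends a story for fact checking at a rate proportional to a posterior estimate of its rate of misinformation. Their main theorem states that this rule minimizes a quadratic running loss plus a quadratic terminal penalty. That statement is false. In their model, with that objective, Curb is strictly suboptimal unless the estimated rate of misinformation is identically zero.

In this paper, we prove two corrected statements for the same model, both by completing a square. First, Curb is the unique optimum if the terminal penalty is replaced by the function that Kim et al. propose as their cost-to-go. This is the statement their calculation supports, and our proof needs one martingale and no Hamilton-Jacobi-Bellman equation. Second, for the objective as originally posed, the unique optimum is proportional to the solution of a scalar backward Riccati equation. Both results extend to finitely many independent stories with additive costs.

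## 1 Introduction

A social networking site that lets its users flag suspicious stories must decide when the evidence justifies paying for a fact check. Kim et al. [1] model this decision as the control of the intensity of a terminating point process. Their main result (Theorem 4 of the arXiv version, with Theorem 5 for multiple stories) says that the optimal intensity is $q^{-1/2}$ times the estimated rate of misinformation, where $q$ weighs the cost of fact checking. They derive a Hamilton-Jacobi-Bellman (HJB) equation in five state variables and exhibit a function $J$ that satisfies it. Any simplification of this argument has to address two issues:

*— The terminal condition fails:* the function $J$ in [1, Lemma 3] is affine in the exposure intensity, but at the final time it is required to equal a penalty that is quadratic in that intensity. The proof checks only the differential equation.

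*— The conclusion also fails:* Curb spends exactly as much on fact checking as it loses to misinformation. For large $q$ it almost never checks a story, so its running loss approaches twice that of doing nothing.

The theorem therefore cannot be proved as stated. Either the objective or the formula has to change.

**Our approach.** We let the story spread as if it were never checked, and treat the fact check as a random time at which this process is stopped. The control then acts only through a survival probability, and both repairs reduce to completing a square:

I. *Keeping the formula.* If the terminal penalty is replaced by $J$, then Curb is the unique optimal intensity (Theorem 2). The proof takes a few lines and uses neither Bellman's principle nor the multivariate jump expansion of [1].

II. *Keeping the objective.* For the original penalty, and for any nonnegative penalty of polynomial growth that vanishes at zero, the unique optimal intensity is $V/q$, where $V$ solves a scalar backward Riccati equation (Theorem 5). We construct $V$ as a monotone limit, not in closed form.

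Finally, we determine when Curb is optimal for a penalty in this class (Theorem 8). Unless the estimated rate of misinformation is identically zero, this requires an exactly critical cascade with no new posts, and it never happens for the quadratic penalty.

### 1.1 Related work

The closest work is [1], from which we take the model, the Curb formula and the function $J$. It builds on the HJB approach to social activity of Zarezade et al. [2]. We know of no other proof of its main theorem and of no earlier correction.

The techniques we use are classical. Describing a random time through its conditional survival probability is standard in credit risk [3] and in randomized stopping [4], and projecting a martingale onto the observed history is standard in point process filtering [5]. Quadratic costs on a controlled Poisson rate have been studied by Hobson and Zeng [6] and by De Bruyne and Mori [7, Appendix E].

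Our second result is closest to work on optimal liquidation. In terms of the square root of the survival probability, the objective has the linear-quadratic form studied by Ankirchner, Jeanblanc and Kruse [8] and by Kruse and Popier [9], and our Riccati equation is an instance of their backward equation. We solve it by policy iteration, following Kleinman's idea for algebraic Riccati equations [10]. We claim no novelty for the equation or the iteration. Our contribution is the correction of [1] and the short proofs, which use only elementary martingale calculus and no result of [1] or of the control literature.

## 2 Problem formulation

In this section, we restate the model of [1] for one story. We write the time window as $(0,T]$ with $0<T<\infty$. At time $0$, the story is unverified and its state is given.

### 2.1 Endogenous and exogenous intensities

We first describe the story *in the absence of fact checking*. Let $N^p$, $N^e$, $N^r$ and $N^f$ count its posts, exposures, reshares and flags. Posts arrive at a deterministic continuous rate $h(t)\ge0$. Exposures arrive with intensity $\lambda(t-)$, and each is independently reshared with probability $r\in[0,1]$. With the triggering kernel $\gamma e^{-\omega t}$, where $\gamma,\omega>0$, we have

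$$
d\lambda=-\omega\lambda\,dt+\gamma\,dN^r+\gamma\,dN^p. \tag{1}
$$

We denote the observed history, with the usual augmentation, by $\mathcal H(t)$. We call a process *regular* if it is adapted, it is right-continuous with left limits, and its supremum norm on $[0,T]$ has moments of all orders.

All the processes above are regular. Indeed, after $n$ events in the window, the total event rate is at most $\lambda(0)+\max h+\gamma n$. The number of events is thus dominated by a linear birth process with immigration, whose law at time $T$ is negative binomial.

### 2.2 Estimated rate of misinformation

The flagging probability $f$ has a $\mathrm{Beta}(\alpha,\beta)$ prior, with $\alpha,\beta>0$, updated by any counts present at time $0$. Given $f$, the flags are independent $\mathrm{Bernoulli}(f)$ marks on the exposures. Both $f$ and this sequence of marks are independent of the posts, exposures and reshares.

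Let $p_0,p_1\in[0,1]$ stand for $p_{m|f=0}$ and $p_{m|f=1}$ in [1], and set $\theta=p_0+(p_1-p_0)f$. By conjugacy,

$$
\pi(t):=\mathbb E[\theta\mid\mathcal H(t)]=p_0+(p_1-p_0)\frac{\alpha+N^f(t)}{\alpha+\beta+N^e(t)}.
$$

The estimated rate of misinformation of the unchecked story is

$$
X(t):=\pi(t)\lambda(t).
$$

We call the story *nontrivial* if $\mathbb E\int_0^TX^2dt>0$. Equivalently, $p_0+p_1>0$, and either $\lambda(0)>0$ or $h\not\equiv0$. In that case, $\pi>0$ at all times.

### 2.3 Fact checking generative process

A *control* is a predictable process $u\ge0$ whose survival function

$$
S(t)=\exp\Big(-\int_0^tu(s)\,ds\Big)
$$

is continuous. Continuity is automatic when the integral is finite, and in general it says that the fact checking time has an intensity. We allow $S$ to reach zero.

Let $\eta$ be an independent unit exponential variable. The story is checked at time $\tau=\inf\{t:\int_0^tu\,ds\ge\eta\}$, and we set $M(t)=\mathbf 1\{\tau\le t\}$. At time $\tau$, the counters freeze and the exposure intensity drops to zero, so the rate denoted $\hat\lambda^m$ in [1] is $(1-M)X$.

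This description loses no generality. Before $\tau$, the checked and unchecked histories agree, and after $\tau$, a positive fact checking intensity would only add to the cost.

Given $\mathcal H(T)$, the time $\tau$ has survival function $S$ and density $uS$ on $(0,T]$. Hence, for every nonnegative measurable process $Y$ determined by $\mathcal H(T)$,

$$
\mathbb E\int_0^{\tau\wedge T}Y\,dt=\mathbb E\int_0^TSY\,dt,
\qquad
\mathbb E[Y(\tau)M(T)]=\mathbb E\int_0^TSuY\,dt. \tag{2}
$$

### 2.4 The fact checking scheduling problem

Fix $q>0$ and let $\ell(x,u)=\frac12x^2+\frac12qu^2$. A *penalty* is a Borel function $\phi\ge0$ of polynomial growth with $\phi(0)=0$. Writing $\xi=\phi(X(T))$, the problem is to minimize

$$
C(u):=\mathbb E\Big[\phi(\hat\lambda^m(T))+\int_0^{\tau\wedge T}\ell(X,u)\,dt\Big]
=\mathbb E\Big[S(T)\xi+\int_0^TS\,\ell(X,u)\,dt\Big]. \tag{3}
$$

Theorem 4 of [1] asserts that, for $\phi(x)=\frac12x^2$, the minimizer is the Curb control

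$$
c(t):=q^{-1/2}X(t-). \tag{4}
$$

We identify controls that agree $dt\times d\mathbb P$-almost everywhere, and we omit left limits inside time integrals.

## 3 Proposed solution

In this section, we prove both corrected statements, first for one story and then for several.

### 3.1 Optimizing for one story

**Keeping the formula.** Define

$$
K:=\lambda-\gamma N^p-(\gamma r-\omega)(\alpha+\beta+N^e),\qquad Z:=\pi K.
$$

The function proposed in [1, Lemma 3] is $\sqrt q\,\pi K$, evaluated at the state of the checked story. A fact check freezes the counters and removes the term $\lambda$, so its value at time $t$ is

$$
J(t):=\sqrt q\,\big[Z(t\wedge\tau)-X(\tau)M(t)\big]. \tag{5}
$$

We take Eq. 5 as a definition. We need only one fact about the dynamics:

**Lemma 1.** *The process $Z$ is a martingale.*

*Proof.* By Eq. 1,

$$
dK=\gamma\,(dN^r-r\lambda\,dt)-(\gamma r-\omega)(dN^e-\lambda\,dt).
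$$

Both compensated counting processes remain martingales when $f$ is revealed at time $0$, because the spread does not depend on $f$. So $\theta K$ is a martingale for the history enlarged by $f$. For $s\le t$, the tower property gives

$$
\mathbb E[Z(t)\mid\mathcal H(s)]=\mathbb E[\theta K(t)\mid\mathcal H(s)]=\mathbb E[\theta K(s)\mid\mathcal H(s)]=Z(s).\qquad\blacksquare
$$

**Theorem 2.** *For every control $u$,*

$$
\mathbb E\Big[J(T)+\int_0^{\tau\wedge T}\ell(X,u)\,dt\Big]
=J(0)+\frac12\,\mathbb E\int_0^TS\,(X-\sqrt q\,u)^2dt. \tag{6}
$$

*Hence, if the terminal penalty in Eq. 3 is replaced by $J(T)$, the Curb control is the unique minimizer.*

*Proof.* Given $\eta$, the time $\tau\wedge T$ is a bounded stopping time, so $\mathbb E Z(\tau\wedge T)=Z(0)$ by Lemma 1. Eqs. 2 and 5 then give

$$
\mathbb E J(T)=J(0)-\mathbb E\int_0^TS\,\sqrt q\,uX\,dt.
$$

Add the running loss and use $\ell(X,u)-\sqrt q\,uX=\frac12(X-\sqrt q\,u)^2$ to obtain Eq. 6.

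The last term of Eq. 6 vanishes exactly when $u=c$ almost everywhere on $\{S>0\}$. Since $c$ has bounded paths and $S$ is continuous, $S$ then never reaches zero, and so $u=c$. ∎

The proof shows that, up to a constant, the terminal cost $J(T)$ is equivalent to a *reward* of $\sqrt q\,X(\tau)$ for performing the fact check. This reward supplies the cross term of the square whatever the dynamics of $X$ may be, which explains why Curb needs no knowledge of $h$, $r$ or $T$. Eq. 3 contains no such reward.

**Keeping the objective.** For Eq. 3, the cross term has to come from the future cost that a fact check avoids. We obtain it by integrating by parts:

**Lemma 3.** *Let $g$ be regular, and let $Y$ be the right-continuous version of $\mathbb E[\xi+\int_t^Tg\,ds\mid\mathcal H(t)]$. For every control $u$ and every $t\in[0,T]$,*

$$
\mathbb E\Big[S(T)\xi+\int_t^TS\,\ell(X,u)\,ds\,\Big|\,\mathcal H(t)\Big]
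=S(t)Y(t)+\mathbb E\Big[\int_t^TS\,\big(\ell(X,u)-uY-g\big)\,ds\,\Big|\,\mathcal H(t)\Big].
$$

*Proof.* The process $m=Y+\int_0^\cdot g\,ds$ is a square-integrable martingale, and $Y$ is regular by Doob's inequality. Since $dS=-uS\,dt$,

$$
d(SY)=-S\,(uY+g)\,dt+S\,dm.
$$

Because $0\le S\le1$ and $\int_0^TuS\,dt\le1$, the first term is integrable and the second is a martingale increment. Integrate over $(t,T]$, use $Y(T)=\xi$, and take conditional expectations. Then add the nonnegative, possibly infinite, running loss to both sides. ∎

The integrand on the right is a perfect square if $g=\frac12X^2-\frac1{2q}Y^2$. The next lemma, proved in the Appendix, shows that this choice is possible.

**Lemma 4.** *For every penalty $\phi$, there is a regular process $V\ge0$ such that*

$$
V(t)=\mathbb E\Big[\xi+\int_t^T\Big(\frac{X^2}{2}-\frac{V^2}{2q}\Big)ds\,\Big|\,\mathcal H(t)\Big],\qquad 0\le t\le T. \tag{7}
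$$

**Theorem 5.** *Let $\phi$ be a penalty as in Section 2.4, for example $\phi(x)=\frac12x^2$, and let $V\ge0$ be any regular solution of Eq. 7. For every control $u$,*

$$
C(u)=V(0)+\frac1{2q}\,\mathbb E\int_0^TS\,(qu-V)^2dt. \tag{8}
$$

*Hence $u^*(t)=V(t-)/q$ is the unique minimizer of Eq. 3.*

*Proof.* Apply Lemma 3 with $t=0$, $Y=V$ and $g=\frac12X^2-\frac1{2q}V^2$, and note that

$$
\ell(X,u)-uV-g=\frac1{2q}(qu-V)^2.
$$

Uniqueness follows as in Theorem 2, since $V$ has bounded paths. ∎

### 3.2 Optimizing for multiple stories

Consider a finite set $\mathcal S$ of independent stories with independent clocks $\eta_s$. Each story has its own parameters, and the total cost is the sum of the individual costs. Each control $u_s$ may depend on the observed history of all the stories, including their fact checks.

**Theorem 6.** *In this setting, the unique optimal intensities are*

*(i) $q_s^{-1/2}(1-M_s)X_s$, if the terminal cost is $\sum_sJ_s(T)$;*

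*(ii) $q_s^{-1}(1-M_s)V_s$, if the terminal cost is $\sum_s\phi_s(\hat\lambda^m_s(T))$, where each $\phi_s$ is a penalty and $V_s$ is given by Lemma 4.*

*Proof.* Fix $s$, and condition on the entire unchecked histories and the clocks of the other stories. By independence, this does not change the law of story $s$ and its clock. Until $\tau_s$, everything the controller observes is now a nonanticipating function of the history of story $s$, so $u_s$ acts as a one-story control.

Thus Eq. 6, or Eq. 8 respectively, holds conditionally. Take expectations and sum over $s$. The total cost is a constant plus a sum of nonnegative terms, which all vanish exactly for the stated intensities. ∎

## 4 Solution quality

In this section, we evaluate Curb under the original objective, Eq. 3. We compare it first with a baseline and then with the optimum.

### 4.1 Comparison with never fact checking

The following observation refutes Theorem 4 of [1] without using Section 3.

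**Proposition 7.** *Fix a nontrivial story and a penalty $\phi$ that does not depend on $q$. Then $C(c)>C(0)$ for all sufficiently large $q$.*

*Proof.* The cost $C(0)=\mathbb E[\xi+\frac12\int_0^TX^2dt]$ is finite and does not depend on $q$. Under Curb, $\ell(X,c)=X^2$, and $S(t)=\exp(-q^{-1/2}\int_0^tX\,ds)$ increases to $1$ as $q\to\infty$. By monotone convergence,

$$
C(c)\longrightarrow\mathbb E\Big[\xi+\int_0^TX^2dt\Big]=C(0)+\frac12\,\mathbb E\int_0^TX^2dt>C(0).\qquad\blacksquare
$$

### 4.2 Comparison with the optimal intensity

Restricting the range of $q$ does not rescue the original statement. Choosing another penalty does so only in a critical case:

**Theorem 8.** *Fix a nontrivial story and any $q>0$.*

*(i) For a penalty $\phi$ as in Section 2.4, Curb minimizes Eq. 3 if and only if $h\equiv0$, $\gamma r=\omega$, and $\phi(X(T))=\sqrt q\,X(T)$ almost surely.*

*(ii) For $\phi(x)=\frac12x^2$, Curb does not minimize Eq. 3.*

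*Proof.* Let $b=\gamma h+(\gamma r-\omega)\lambda$. By Eq. 1, $\lambda-\int_0^\cdot b\,ds$ is a martingale even when $f$ is revealed. Multiplying by $\theta$ and conditioning on the observed history, as in Lemma 1, shows that

$$
X-\int_0^\cdot\pi b\,ds\quad\text{is a martingale.} \tag{9}
$$

(i) If the three conditions hold, then $b=0$, so $X$ is a martingale and $V=\sqrt q\,X$ solves Eq. 7. Curb is then optimal by Theorem 5.

Conversely, suppose that Curb is optimal. By Theorem 5 and right-continuity, $V=\sqrt q\,X$ on $[0,T)$. The integrand in Eq. 7 vanishes, and therefore

$$
\sqrt q\,X(t)=\mathbb E[\xi\mid\mathcal H(t)],\qquad t<T.
$$

Almost surely no event occurs at time $T$, so $X(T)=X(T-)$ and $\xi$ is determined by the history before $T$. Letting $t\uparrow T$, martingale convergence gives $\xi=\sqrt q\,X(T)$. In particular, $X$ is a martingale on $[0,T]$.

By Eq. 9, $\int_0^\cdot\pi b\,ds$ is then a continuous martingale of finite variation, so it vanishes. Since $\pi>0$, we get $b=0$ on $[0,T)$ almost surely.

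Suppose that $h\not\equiv0$. Then $b=0$ forces $\gamma r\ne\omega$ and makes $\lambda(t)$ deterministic. Choose $t<T$ with $\int_0^th\,ds>0$. With positive probability no event occurs by time $t$, and $\lambda(t)=\lambda(0)e^{-\omega t}$. With positive probability a post occurs, and $\lambda(t)$ is larger. This is a contradiction, so $h\equiv0$. Nontriviality now gives $\lambda(0)>0$, and $b(0)=0$ gives $\gamma r=\omega$.

(ii) Suppose that Curb is optimal for the quadratic penalty. By the proof of (i), $X$ is a martingale with $X(0)>0$, and $\frac12X(T)^2=\sqrt q\,X(T)$. Hence $X(T)\in\{0,2\sqrt q\}$ almost surely, and $X(0)=\mathbb E X(T)\le2\sqrt q$.

However, with positive probability no event occurs in the window. In that case $X(T)=X(0)e^{-\omega T}$ lies strictly between $0$ and $2\sqrt q$, a contradiction. ∎

Since costs add over stories, Theorem 5 of [1] also fails for quadratic penalties as soon as one story is nontrivial.

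## 5 Conclusions

We have shown that, for every nontrivial story, Curb fails to minimize the quadratic objective of [1]. It does minimize the same running loss when the terminal penalty is replaced by a reward of $\sqrt q\,X(\tau)$ for fact checking, and this follows from completing one square. The same step solves the original problem, with the Riccati process $V$ in place of $\sqrt q\,X$.

These results concern the optimality guarantee only. The experiments in [1] measure precision and prevented exposures, and we make no claim about them. Since Curb is much easier to compute than $V$, it would be useful to identify the regimes in which its excess cost, given exactly by Eq. 8, is small.

## Appendix

*Proof of Lemma 4.* Start from $a_0=0$. Given a regular process $a_n\ge0$, let $S_n(t)=\exp(-\int_0^ta_n\,ds)$. Using right-continuous versions, define

$$
W_n(t):=\frac1{S_n(t)}\,\mathbb E\Big[S_n(T)\xi+\int_t^TS_n\,\ell(X,a_n)\,ds\,\Big|\,\mathcal H(t)\Big],
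\qquad a_{n+1}:=\frac{W_n}{q}.
$$

Since $S_n$ is nonincreasing,

$$
0\le W_n(t)\le\mathbb E\Big[\xi+\int_0^T\ell(X,a_n)\,ds\,\Big|\,\mathcal H(t)\Big].
$$

By Doob's inequality, $W_n$ is regular, so the recursion is well defined.

The process $m_n=S_nW_n+\int_0^\cdot S_n\,\ell(X,a_n)\,ds$ is a martingale by construction. The product rule gives

$$
dW_n=-g_n\,dt+S_n^{-1}dm_n,\qquad g_n:=\ell(X,a_n)-a_nW_n.
$$

Thus $W_n+\int_0^\cdot g_n\,ds$ is a local martingale with integrable supremum norm, and hence a martingale. As $W_n(T)=\xi$,

$$
W_n(t)=\mathbb E\Big[\xi+\int_t^Tg_n\,ds\,\Big|\,\mathcal H(t)\Big]. \tag{10}
$$

Next, apply Lemma 3 with $Y=W_n=qa_{n+1}$, $g=g_n$ and $u(t)=a_{n+1}(t-)$. This gives

$$
S_{n+1}(t)\big(W_{n+1}(t)-W_n(t)\big)
=-\frac q2\,\mathbb E\Big[\int_t^TS_{n+1}\,(a_{n+1}-a_n)^2ds\,\Big|\,\mathcal H(t)\Big]\le0.
$$

By right-continuity, outside a single null set the processes $W_n$ decrease at every $t$ to a progressively measurable limit $W\ge0$. For $n\ge1$,

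$$
g_n=\frac{X^2}2+\frac{W_{n-1}^2}{2q}-\frac{W_{n-1}W_n}{q}\longrightarrow\frac{X^2}2-\frac{W^2}{2q},
\qquad |g_n|\le\frac{X^2}2+\frac{2W_0^2}{q}.
$$

Dominated convergence in Eq. 10 shows that $W$ satisfies Eq. 7 almost surely for each $t$.

Finally, let $V$ be the right-continuous version of the right-hand side of that equation. Then $V(t)=W(t)$ almost surely for each $t$, so by Fubini's theorem we may replace $W$ by $V$ in the integral. Thus $V$ solves Eq. 7, and it is regular because $0\le V\le W_0$. ∎
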